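# Learning Is Classification Plus Counting: Randomized Membership Queries on Finite Classes of Predicates

Claude

*Autonomous unpublished manuscript*

**Keywords:** classification, exact learning, membership queries, decision trees

**Abstract.** Let $U$ be a finite class of predicates. We compare the number $L(U)$ of membership queries that a randomized machine needs to learn a member of $U$ with the number $C(U)$ that it needs for the hardest splitting of $U$ into two classes. We prove
$$L(U)=\Theta\big(C(U)+\log|U|\big),$$
with absolute constants and without any restriction on the domain. On a domain of $n$ points this gives $L(U)=O(C(U)+\log\log 2n)$, and the additive term is necessary. We also determine the constant factor when the query complexity exceeds a fixed power of $\log|U|$. If every splitting can be classified with $q$ queries and error $\varepsilon$, then $U$ can be learned with $2q+O((\log|U|/\delta)^5)$ queries and error $2\varepsilon+\delta$. Both factors 2 are optimal. Finally, the analogue of the first result fails for multi-classification. Throughout, only queries are counted, not running time.

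## 1. Introduction

A learner has to say which object it is looking at. A classifier only has to say on which side of a given line the object lies. The second task can never be harder than the first, and it is often much easier. How much of the difficulty of learning is already present in classification?

Wiehagen and Smith (1995) compared the two tasks for recursive functions. Smith, Wiehagen and Zeugmann (1997) continued the comparison for predicates and languages, introduced resource bounds, and asked for characterizations that would explain how the tasks are related. Further results on classification in the limit are due to Case, Kinber, Sharma and Stephan (2004) and Jain, Martin and Stephan (2011).

The results of Smith, Wiehagen and Zeugmann show that a *single* classification problem says little about learning. An easy pair of classes may have a learnable or an unlearnable member (cf. their Theorems 6 and 7). We therefore compare learning a class with *all* ways of splitting it in two. Our resource is the number of values of the target that a machine inspects, i.e., the number of membership queries (cf. Angluin (1988)). Our classes are finite, and our machines may toss coins. In diagnostic terms, suppose that every yes-or-no question about a patient's condition can be settled by $q$ tests, where different questions may call for unrelated tests. How many tests determine the condition completely?

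Write $L(U)$ for the cost of learning $U$ and $C(U)$ for the cost of its hardest splitting. There are two obvious lower bounds on $L(U)$. One is $C(U)$. The other is about $\log|U|$, since each answer is one bit. The obvious upper bound is essentially their *product*: determine the bits of an index of the target one after the other. Our main result is that their *sum* suffices:
$$L(U)=\Theta\big(C(U)+\log|U|\big).$$
Thus, up to a constant factor, every lower bound for randomized exact learning is either the counting bound or a lower bound for one two-class problem. If learning is much harder than counting suggests, then a single bit of information about the target is already as expensive as all of it.

The closest earlier results are the following. Moshkov (1982) and Hegedűs (1995) bounded deterministic learning by the extended teaching dimension $e$. The cost lies between $\max\{e,\log|U|\}$ and $O(e\log|U|/\log e)$, and the upper bound can be attained (cf. Bshouty and Makhoul (2018)). So that parameter leaves a nearly quadratic gap. Atıcı and Servedio (2005) studied the query complexity of partitions of a concept class. Arunachalam, Gilani and Mande (2026) asked when some Boolean decision is as hard as identification, and proved that for *quantum* queries this is always so, up to a constant factor. For classical queries that statement is false (cf. Proposition 6). Our result identifies the exact correction, an additive counting term.

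The paper proceeds in four steps. Section 3 provides the tools. Section 4 proves the characterization and its consequence for bounded domains. Section 5 shows that the right constant factor is 2 once an additive power of $\log|U|$ is negligible. Section 6 shows that the characterization is a property of learning, and does not extend to multi-classification.

## 2. Technical Preliminaries

Logarithms are to base 2. We write $\mathrm{Ent}(\cdot)$ for Shannon entropy, $\mathrm{Ent}(p)$ for the entropy of a coin with bias $p$, and $I(\cdot\,;\cdot)$ for mutual information. We use the chain rule and Pinsker's inequality in the form $(2p-1)^2\le 2(1-\mathrm{Ent}(p))$ (cf. Cover and Thomas (2006)).

Throughout, $U$ is a finite set of at least two $\{0,1\}$ valued functions on a common domain $X\subseteq\mathbb N$, and $\ell=\log|U|$. A *machine* is a randomized decision tree. It adaptively asks for values of an unknown *target* $f\in U$ and then produces an output. Its cost is the largest number of queries it ever asks.

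**Definition 1.** *$L_\varepsilon(U)$ is the least cost of a machine that, for every $f\in U$, outputs $f$ with probability at least $1-\varepsilon$.*

**Definition 2.** *A splitting of $U$ is a map $c\colon U\to\{0,1\}$. $C_\varepsilon(U)$ is the least $q$ such that, for every splitting $c$, there is a machine of cost at most $q$ that, for every $f\in U$, outputs $c(f)$ with probability at least $1-\varepsilon$.*

We set $L=L_{1/3}$ and $C=C_{1/3}$. Passing to a subclass increases neither quantity, and majority voting gives $C_\varepsilon=O(C)$ for every fixed $\varepsilon>0$. We use two further standard facts.

**(F1)** If the target is on a list of $m$ predicates, then $m-1$ queries find it. Indeed, a query on which two listed predicates differ removes one of them.

**(F2)** A *prior* is a probability distribution $\mu$ on $U$. If for every prior some machine of cost $q$ learns a $\mu$-random target with probability at least $\gamma$, then one machine of cost $q$ learns every target with probability at least $\gamma$. This is the minimax principle (cf. Yao (1977)).

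Whenever a prior $\mu$ is given, we replace $U$ by its support, and $f$ is drawn from $\mu$ independently of everything else. The *level* of $g\in U$ is $\mathrm{lev}(g)=\lceil\log(1/\mu(g))\rceil$. Hence
$$2^{-\mathrm{lev}(g)}\le\mu(g)<2^{1-\mathrm{lev}(g)}.$$

A *question* is a set of the form $\{g\in U\mid g(x)=a\}$, or $\emptyset$, or $U$. Questions are closed under complement, and one query decides whether the target belongs to a question. A set $G\subseteq U$ is *shattered* iff every subset of $G$ is the intersection of $G$ with a question. In particular, singletons are shattered.

A *node* is a binary string of length less than $d$. A *tree* $T$ of depth $d$ assigns a question $T(u)$ to every node $u$. The *path* $\pi_T(g)$ is the string $w\in\{0,1\}^d$ such that $w_{i+1}=1$ iff $g\in T(w_1\cdots w_i)$. Its $d$ proper prefixes are the nodes *on* the path. The last bit of the path is the *output* of $T$ on $g$.

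Every deterministic classifier of cost less than $d$ can be written as such a tree. We pad it with trivial questions and let the last question be $\emptyset$ or $U$ according to the output. Consequently, if $d>C_\varepsilon(U)$, then for every prior and every splitting $c$ we can fix a tree $T_c$ whose output differs from $c(f)$ with $\mu$-probability at most $\varepsilon$.

A *predictor* $Y$ assigns an arbitrary subset of $U$ to every node. Trees are predictors, and so is the nodewise majority of an odd number of trees. We say that $Y$ *deviates* from $T$ at $u$ on $g$ iff exactly one of $Y(u)$ and $T(u)$ contains $g$. Let $\mathrm{dev}(Y,T,g)$ be the number of nodes on $\pi_T(g)$ at which this happens. Two trees give $g$ different paths iff this number is positive.

Given $Y$ and $g$, the path $\pi_T(g)$ is determined by the depths at which the deviations occur. Therefore, for $0<s\le d$,
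$$\text{at most }(ed/s)^s\text{ paths are compatible with }\mathrm{dev}(Y,T,g)\le s. \tag{1}$$

Finally, we need the $\varepsilon$-net theorem (cf. Haussler and Welzl (1987); the form below follows from Blumer et al. (1989)).

**(F3)** There is an absolute constant $K$ with the following property. Let $V\subseteq U$ be nonempty, and let $\kappa$ be the size of a largest shattered subset of $V$. With probability at least $0.99$, a sequence of $K\kappa$ independent uniform draws from $V$ meets every question that contains at least $|V|/40$ members of $V$.

## 3. Trees that Agree on a Sample

The idea behind our learner is as follows. It draws a random splitting $c$ and runs $T=T_c$ on the target. It then compares $T$ with trees that agree with $T$ on a sparse random sample of $U$.

If such trees often deviate on the target at one particular node, then the available questions are rich enough for a binary search. If there is no such node, then the paths of $T$ can be predicted from very little information. This is impossible, since their last bits are essentially the random bits of $c$.

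We start with the binary search. The use of two neighboring questions is familiar from generalized binary search (cf. Nowak (2011)).

**Lemma 1.** *Let $V\subseteq U$ be a union of $k$ shattered sets. A target in $V$ can be found deterministically with at most $3k+2\ell$ queries.*

*Proof.* Let $B$ be the set of members of $V$ that are consistent with the answers so far. Suppose that one of the $k$ sets, say $G$, has $m\ge2$ members in $B$. Choose questions $Q_0=\emptyset,Q_1,\dots,Q_m=U$ whose intersections with $G\cap B$ form a chain growing by one element at a time. For some $i$ we have
$$|Q_i\cap B|<|B|/2\le|Q_{i+1}\cap B|.$$
Ask both questions. If $f\in Q_i$ or $f\notin Q_{i+1}$, then $B$ loses at least half of its members. Otherwise only one member of $G$ remains in $B$.

The first outcome occurs at most $\ell$ times and the second at most $k$ times. Afterwards $|B|\le k$, and (F1) applies. ☒

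Now fix a prior and a number $0<\theta\le1$. For $t\in\mathbb N$, a *$t$-sample* is a random set $A$ that contains each $g$ with $\mathrm{lev}(g)\le t$ independently with probability
$$\min\{1,\ \theta\,2^{(t-\mathrm{lev}(g))/2}\},$$
and contains no other $g$. If $n_t$ denotes its expected size, then
$$\sum_t2^{-t}n_t\ \le\ \theta\sum_g2^{-\mathrm{lev}(g)}\sum_{i\ge0}2^{-i/2}\ \le\ 4\theta. \tag{2}$$

Let $T$ be a tree and let $N\subseteq U$. The *observation* of $T$ on $A$ through $N$ is the list of all pairs $(g,\pi_T(g))$ with $g\in A\cap N$. The corresponding *guess* is the first tree, in a fixed enumeration, that has these paths. It depends on the observation only.

By $p(T,N,t;u,g)$ we denote the probability, over a $t$-sample, that the guess deviates from $T$ at $u$ on $g$. If this probability is at most $1/8$, then the majority of $m$ independent guesses, $m$ odd, deviates at $u$ on $g$ with probability at most
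$$2^m(1/8)^{m/2}=2^{-m/2}. \tag{3}$$

**Lemma 2.** *Suppose that a machine of cost $q$ names a tree $T$, a set $N$, a number $t$ and a node $u$ such that, with probability at least $\gamma$,*

(a) *$f\in N$ and $\mathrm{lev}(f)\le t$,*

(b) *$u$ lies on $\pi_T(f)$,*

(c) *$p(T,N,t;u,f)\ge1/20$.*

*Then a machine of cost $q+O(1/\theta+\ell)$ learns $f$ with probability at least $\gamma/4$.*

*Proof.* Fix the coins of the given machine, run it, and also ask $T(u)$. Let $V$ be the set of all predicates that give the same answers as $f$ and satisfy (a), (b) and (c). Different sequences of answers lead to disjoint sets $V$, and the union of these sets is the event in the hypothesis. By Lemma 1, it suffices to cover a quarter of the weight of $V$ by $O(1/\theta)$ shattered sets.

All members of $V$ lie on the same side of $T(u)$. For a $t$-sample $A$, let $Q$ be the question of the guess at $u$, complemented if $V\cap T(u)=\emptyset$. A member of $V$ lies outside $Q$ iff the guess deviates at $u$ on it. Hence
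$$A\cap V\subseteq Q,\qquad \Pr[g\notin Q]\ge1/20\quad\text{for all }g\in V.$$

Let $V_a$ be the part of $V$ of level $a\le t$, and put $\theta_a=\theta2^{(t-a)/2}$. If $\theta_a\ge1$, then $V_a\subseteq A$, and so $V_a$ is empty. Assume $\theta_a<1$.

*Claim. There is an absolute constant $K'$ such that every nonempty $V'\subseteq V_a$ has a shattered subset of size at least $\theta_a|V'|/K'$.*

The expected size of $V'\setminus Q$ is at least $|V'|/20$. Thus, with probability at least $1/40$, the complement of $Q$ contains at least $|V'|/40$ members of $V'$. This complement is a question that misses $A\cap V'$.

On the other hand, $A\cap V'$ can be coupled to contain the outcomes of a Poisson number of uniform draws from $V'$, with mean $\theta_a|V'|$. This is because $1-e^{-\theta_a}\le\theta_a$. Let $\kappa\ge1$ be the size of a largest shattered subset of $V'$. If $\theta_a|V'|>K'\kappa$ and $K'$ is large enough, then there are at least $K\kappa$ draws with probability at least $0.99$. By (F3), the event above then has probability at most $0.02<1/40$. This contradiction proves the claim.

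Removing a largest shattered subset $\lceil K'/\theta_a\rceil$ times therefore covers at least half of the members of $V_a$. These carry at least a quarter of its weight. Since $\sum_{a\le t}1/\theta_a\le4/\theta$, we have used $O(1/\theta)$ sets altogether. ☒

The next lemma says that a little information does not determine the path of the target. It also shows how to find a tree witnessing this without knowing the level of the target.

Let $c$ be a uniformly random splitting, let $T=T_c$, and let $\omega$ be a random variable independent of $c$. A *record* is a sequence $Z_0,Z_1,\dots$ of finite valued functions of $(c,\omega)$. We put $D_{-1}=\omega$ and $D_t=(\omega,Z_0,\dots,Z_t)$. The *price* of the record is
$$P=\sum_t2^{-t}\,\mathrm{Ent}(Z_t\mid D_{t-1}).$$
By the chain rule, $I(c;D_t)\le\sum_{s\le t}\mathrm{Ent}(Z_s\mid D_{s-1})$. Hence
$$\sum_t2^{1-t}I(c;D_t)\le4P. \tag{4}$$

For each $t$, draw $c_t$ from the conditional distribution of $c$ given $D_t$, using fresh randomness, and put $T_t=T_{c_t}$. Then $(c_t,\omega)$ is distributed as $(c,\omega)$, and both pairs have the same $Z_0,\dots,Z_t$. A machine can generate all these objects with its own coins.

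**Lemma 3.** *Assume that $P\le1/50$ and that every $T_c$ has $\mu$-error at most $1/100$. Let $t_1<\dots<t_b$ be natural numbers, where $t_1$ is at most every level. Let $t(f)$ be the largest $t_i\le\mathrm{lev}(f)$. There is a machine of cost $2d+b^2$ that, with probability at least $1/5$, outputs some $\hat t\in\{t_1,\dots,t_b\}$ such that*
$$\hat t\ge t(f)\qquad\text{and}\qquad\pi_{T_{\hat t}}(f)\ne\pi_T(f).$$

*Proof.* We first show that the desired disagreement is likely to exist.

*Claim 1. $\Pr[\pi_{T_{t(f)}}(f)\ne\pi_T(f)]\ge2/5$.*

The bits of $c$ are independent, so $\sum_{\mathrm{lev}(g)=t}I(c(g);D_t)\le I(c;D_t)$. Moreover, $D_{t(g)}$ is a part of $D_{\mathrm{lev}(g)}$. By (4),
$$\sum_g\mu(g)\,I(c(g);D_{t(g)})\le4P.$$
Let $r$ be the conditional probability of $c(g)=1$ given $D_{t(g)}$. Given this information, $c(g)$ and $c_{t(g)}(g)$ differ with probability
$$2r(1-r)=\tfrac12-\tfrac12(2r-1)^2\ \ge\ \tfrac12-(1-\mathrm{Ent}(r)).$$
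Thus $c(f)\ne c_{t(f)}(f)$ with probability at least $1/2-4P$. Each of the two trees errs with probability at most $1/100$. So their outputs, and hence their paths, differ with probability at least $2/5$. This proves Claim 1.

The machine first runs $T$ on $f$. It then walks along $\pi_T(f)$ once more, in the manner of identification by enumeration (cf. Gold (1967)). It keeps a pointer $i$, initially 1. At node $u$ it asks $T_{t_i}(u)$. If this deviates from $T$ on $f$, it *marks* $u$ and increases $i$ by one. The walk stops when the path ends or $i>b$.

At most $b$ nodes get marked. The machine now asks all $b$ trees at all marked nodes. It outputs the largest $t_i$ for which $T_{t_i}$ deviates at a marked node, if there is one. Any output $\hat t$ satisfies $\pi_{T_{\hat t}}(f)\ne\pi_T(f)$.

*Claim 2. For every fixed $f$ and $i$, the machine outputs some $\hat t\ge t_i$ with probability at least $\frac12\Pr[\pi_{T_{t_i}}(f)\ne\pi_T(f)]$.*

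Condition on $D_{t_i}$ and on $T_{t_1},\dots,T_{t_{i-1}}$. The latter trees depend on $(c,\omega)$ only through $D_{t_i}$. Therefore $T$ and $T'=T_{t_i}$ are now independent and identically distributed.

Suppose that their paths differ, and let $u$ be the last node on both. It suffices that $u$ be marked, since $T'$ deviates there. Before $u$, the walk is the same if $T$ and $T'$ are interchanged. Also, the pointer cannot pass $i$ before $u$, since $T'$ does not deviate on the common part.

If the pointer equals $i$ at $u$, then $u$ is marked. If it equals $i'<i$, then $T_{t_{i'}}$ deviates at $u$ from exactly one of $T$ and $T'$. So $u$ is marked for at least one of the two equally likely orderings of the pair. This proves Claim 2, and the lemma follows. ☒

## 4. Classification versus Learning

We are ready for the characterization.

**Theorem 4.** *There are absolute constants $a,a'>0$ such that every finite class $U$ of at least two predicates satisfies*
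$$a\,\big(C(U)+\log|U|\big)\ \le\ L(U)\ \le\ a'\,\big(C(U)+\log|U|\big).$$

*Proof.* Clearly, $L(U)\ge C(U)\ge1$. A deterministic machine of cost $q$ has at most $2^q$ outputs. Averaging over the uniform prior therefore gives $L(U)\ge\ell-1$. This proves the lower bound.

For the upper bound let $\varepsilon=10^{-4}$. Let $d$ be the least integer that is at least $C_\varepsilon(U)+1$, at least $\ell+2$, and at least a sufficiently large absolute constant. Then $d=O(C(U)+\ell)$. Put $\theta=\beta/d$, where $\beta>0$ is a sufficiently small absolute constant. Lemma 2 then adds only $O(d)$ queries.

The main difficulty is the following. A path has $d$ bits, so we can afford only a constant number of observations at rate about $1/d$. Predicting a whole path by majority voting would take about $\log d$ of them. We therefore proceed in stages. Each stage halves the number of mispredicted nodes, and so makes the observations of the next stage cheaper to describe. Describing an object by a majority of hypotheses fitted to small samples is an idea from boosting and sample compression (cf. Freund (1995), Moran and Yehudayoff (2016)).

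*Claim 1. Let $\mu$ be a prior on a subset of $U$ whose levels lie in an interval $W$ of at most $3\sqrt d$ natural numbers. Then a machine of cost $O(d)$ learns $f$ with probability at least $\varepsilon/8$.*

Let $c$ be uniformly random and let $T=T_c$. Put $J=\lceil2\log\log d\rceil$ and $m_j=4j+41$. For each $t\in W$ we define predictors $Y_{t,0},\dots,Y_{t,J}$ together with the sets
$$N_{t,j}=\{g\mid\mathrm{dev}(Y_{t,j},T,g)\le2d/2^j\}.$$
Let $Y_{t,0}$ be any fixed tree. For $j<J$, draw $m_j$ fresh $t$-samples and observe $T$ on each of them through $N_{t,j}$. Let $Y_{t,j+1}$ be the majority of the $m_j$ guesses.

We call $f$ *stuck at $(t,j)$*, where $j<J$, iff

- $\mathrm{dev}(Y_{t,j},T,f)\le d/2^j$, and
- more than $d/2^{j+2}$ nodes $u$ on $\pi_T(f)$ satisfy $p(T,N_{t,j},t;u,f)>1/8$.

Suppose that the first condition holds and the second fails. By (3) and Markov's inequality, $Y_{t,j+1}$ deviates at more than $d/2^{j+2}$ of the remaining nodes with probability at most $2^{j+2-m_j/2}\le2^{-j-18}$. Otherwise the first condition holds for $j+1$. It holds trivially for $j=0$, and the failure probabilities sum to less than $\varepsilon$. Hence, with
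$$N=\{g\mid g\in N_{\mathrm{lev}(g),J}\}\qquad\text{and}\qquad\sigma=\Pr[f\text{ is stuck at }(\mathrm{lev}(f),j)\text{ for some }j<J],$$
we have
$$\Pr[f\in N]\ge1-\varepsilon-\sigma. \tag{5}$$
We distinguish two cases.

*Case 1. $\sigma\ge\varepsilon$.*

The machine generates the above objects and runs $T$ on $f$. For each $t\in W$ and $j<J$, it picks $\lceil\log^4d\rceil$ independent uniformly random nodes on $\pi_T(f)$. At each picked node $u$ it does two things. It determines whether $Y_{t,j}$ deviates on $f$, which takes $O(J)$ queries. It also estimates $p(T,N_{t,j},t;u,f)$ from $\lceil\log^2d\rceil$ fresh guesses, at one query each. Altogether this takes $d+O(\sqrt d\,J\log^6d)=O(d)$ queries.

The machine *accepts* $(t,j,u)$ iff $Y_{t,j}$ deviates on at most a fraction $1.5/2^j$ of the nodes picked for $(t,j)$ and the estimate for $u$ is at least $1/10$.

We have $2^j\le2\log^2d$. By Chernoff bounds and a union bound, the following statements hold simultaneously with probability at least $1/2$, whatever $T$, the predictors and $f$ may be.

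- All estimates are accurate to within $1/40$.
- If $(t,j,u)$ is accepted, then $f\in N_{t,j}$.
- If $f$ is stuck at $(t,j)$, then some $(t,j,u)$ is accepted.

The machine takes an accepted triple with the largest $t$ and names $(T,N_{t,j},t,u)$. With probability at least $\varepsilon/2$ we have $t\ge\mathrm{lev}(f)$, and all of (a), (b) and (c) hold. Lemma 2 completes this case.

*Case 2. $\sigma<\varepsilon$.*

Let $m=2\lceil2\log d\rceil+1$. For each $t\in W$ draw $m$ further $t$-samples and observe $T$ on them through $N$. Let $Y_t^*$ be the majority of the resulting guesses.

Let $\omega$ consist of all samples drawn. For $t\in W$, let $Z_t$ list, in this order,

1. the observations of the stages $0,\dots,J-1$ for $t$,
2. for every $g$ of level $t$, the bit telling whether $g\in N$,
3. the $m$ final observations for $t$.

All other $Z_t$ are empty. We estimate the price of this record.

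The predictor $Y_{t,j}$ is determined by what precedes stage $j$. So for each sampled $g$, an observation of stage $j$ has to specify either that $g\notin N_{t,j}$ or one of the paths counted in (1). This takes at most
$$b_j=(2j+3)\,d/2^j$$
bits. For $j=0$ we use the trivial bound of $2^d$ paths. Likewise, a final observation takes at most $b_J$ bits for each sampled $g$, since $Y_{\mathrm{lev}(g),J}$ is known by then. For large $d$ we have $mb_J\le d$.

By (2), items 1 and 3 contribute at most
$$4\theta\Big(\sum_jm_jb_j+d\Big)=O(\beta)$$
to the price. By (5) and the concavity of entropy, item 2 contributes at most
$$\sum_g\mu(g)\,\mathrm{Ent}(\Pr[g\notin N])\le\mathrm{Ent}(2\varepsilon)<0.003.$$
So the price is at most $1/50$ if $\beta$ is small enough.

Apply Lemma 3 to all numbers in $W$, at cost $O(d)$. With probability at least $1/5$ we obtain $\hat t\ge\mathrm{lev}(f)$ such that $T$ and $T_{\hat t}$ give $f$ different paths. The machine runs $T_{\hat t}$ on $f$ and finds the last node $u$ that lies on both paths. The predictor $Y^*_{\hat t}$ deviates at $u$ on $f$ from exactly one of the two trees.

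It remains to show that this tree satisfies (a), (b) and (c). Write $N_t$ for the set obtained in place of $N$ from $(c_t,\omega)$. The predictor $Y_t^*$ is determined by $D_t$, so $(c,\omega)$ and $(c_t,\omega)$ yield the same $Y^*_t$.

The final samples are independent of $c$ and of the earlier samples. By (3), except with probability $d\,2^{-m/2}$, every node $v$ on $\pi_T(f)$ at which $Y_t^*$ deviates from $T$ on $f$ satisfies $p(T,N,t;v,f)>1/8$. The same holds for $T_t$ and $N_t$, because $(c_t,\omega)$ is distributed as $(c,\omega)$. Summing over both trees and all $t\in W$, the exceptional probability is at most $6\sqrt d\cdot d\cdot d^{-2}\le\varepsilon$.

Finally, $f\in N$ with probability at least $1-2\varepsilon$. If $f\in N$ and $\hat t\ge\mathrm{lev}(f)$, then also $f\in N_{\hat t}$, by item 2 of the record.

The machine tosses a coin and names either $(T,N,\hat t,u)$ or $(T_{\hat t},N_{\hat t},\hat t,u)$. Conditions (a), (b) and (c) hold with probability at least $(1/5-3\varepsilon)/2$. Lemma 2 completes the proof of Claim 1.

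*Claim 2. For every prior, a machine of cost $O(d)$ learns $f$ with probability at least $\varepsilon/80$.*

Discard all predicates of weight less than $1/(2|U|)$ and renormalize. This costs at most a factor 2 in the success probability. Now all levels are at most $\ell+2\le d$.

Put $\Delta=\lceil\log50d\rceil$ and $w=\lceil\sqrt d\,\rceil$. Let $Z_t$ consist of the paths under $T=T_c$ of all predicates of level $t-\Delta$. The price of this record is at most
$$d\,2^{-\Delta}\sum_g2^{-\mathrm{lev}(g)}\le1/50.$$
Apply Lemma 3 to the multiples of $w$ between $0$ and $d$, at cost $O(d)$. With probability at least $1/5$ we obtain $\hat t>\mathrm{lev}(f)-w$ such that $T$ and $T_{\hat t}$ give $f$ different paths. In that event $\hat t<\mathrm{lev}(f)+\Delta$, since otherwise $D_{\hat t}$ would contain the path of $f$.

Fix the coins. Let $V$ be the set of predicates that are consistent with the answers received and whose levels lie strictly between $\hat t-\Delta$ and $\hat t+w$. Then $f\in V$ with probability at least $1/5$. Given the answers and $f\in V$, the target is distributed as $\mu$ conditioned on $V$.

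The weights of this conditional prior differ by a factor less than $2^{w+\Delta}$. Hence its levels lie in an interval of at most $w+\Delta+1\le3\sqrt d$ numbers. Applying Claim 1 to it proves Claim 2.

By (F2), one machine of cost $O(d)$ learns every target with probability at least $\varepsilon/80$. Run it $\lceil160/\varepsilon\rceil$ times. With probability at least $1-e^{-2}>2/3$ the target is among the outputs, and (F1) finds it. ☒

On a bounded domain, the counting term is itself almost a lower bound for classification.

**Corollary 5.** *If $|X|=n$, then $L(U)=O(C(U)+\log\log2n)$.*

*Proof.* Let $q=C(U)$. There are at most $(2n)^{2^q}$ complete deterministic classifiers of cost $q$. Every splitting agrees with one of them on at least two thirds of $U$. By Hoeffding's inequality, a fixed classifier does so for at most a fraction $e^{-|U|/18}$ of all splittings. Hence $|U|\le18\cdot2^q\ln2n$, and Theorem 4 applies. ☒

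For example, take any family of languages over a fixed alphabet and restrict it to the strings of length at most $m\ge2$. Learning then costs at most a constant times the hardest two-class problem, plus $O(\log m)$ queries.

The additive terms cannot be dropped, as a simple example shows.

**Proposition 6.** *For every $m\ge2$ there is a class $U$ of $m$ predicates on $n=2^m$ points with $C(U)=1$ and $L(U)\ge\log\log n-1$.*

*Proof.* Let the points be the subsets $x$ of $\{1,\dots,m\}$, and let $g_i(x)=1$ iff $i\in x$. Every splitting is decided by one query, while $L(U)\ge\log m-1$. ☒

## 5. The Constant Factor

The constants in Theorem 4 are large. Our next theorem replaces them by the best possible ones, at the price of a larger additive term. Its learner runs just two classifiers.

**Theorem 7.** *For every finite class $U$ of at least two predicates, every $0\le\varepsilon<1/2$ and every $0<\delta<1-2\varepsilon$,*
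$$L_{2\varepsilon+\delta}(U)\ \le\ 2\,C_\varepsilon(U)+O\big((\log|U|/\delta)^5\big).$$

*Proof.* The idea is this. A tree exposes the target to a cheap search if its path contains an unexpected minority answer. We show that this happens, apart from rare exceptions, for one of the two values of $c(f)$. We then correlate two random splittings so that one of them takes the favorable value.

By (F2) we may fix a prior. Let $q=C_\varepsilon(U)$, $d=q+1$ and $\eta=\delta/9$. By (F1), $d\le|U|$.

Complementing questions and interchanging subtrees, we arrange that each of the first $q$ questions on a path of $T_c$ contains at most half of the predicates that reach its node. Then the path of any $g\in U$ contains at most $\ell+1$ ones, so it can be described by $B=(\ell+1)^2$ bits. The nodes at which the path continues with a one are its *anchors*.

Let $c$ be uniformly random, $T=T_c$ and $\theta=\eta^2/B$. In this proof, a *sample of level $t$* contains each predicate of level exactly $t$ independently with probability $\theta$.

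A *test at level $t$* works as follows. Draw such a sample $A$. Draw a tree $T'$ from the conditional distribution of $T_c$ given its paths on $A$. Ask $T'$ at the anchors of $\pi_T(f)$. The test *succeeds* iff a deviation is found. A successful test proves $f\notin A$. We call $f$ *exposed* by $c$ iff a test at level $\mathrm{lev}(f)$ succeeds with probability at least $\eta^2$.

*Claim 1. After running $T$, a machine can use $O((\ell/\delta)^5)$ queries to produce a list of $O((\ell/\delta)^5)$ predicates with the following property. If $f$ is exposed and $\mu(f)\ge\eta/|U|$, then $f$ is on the list with probability at least $1-\eta$.*

For each level $t\le\log(|U|/\eta)+1$, perform $\lceil4\ln(|U|/\eta)/(\theta\eta^2)\rceil$ tests. Delete the sample of every successful test. If at most $8/(\theta\eta^2)$ predicates of level $t$ survive, put them on the list. The number of queries and the length of the list are both
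$$O\big(\ell^3\log^2(|U|/\eta)/\eta^4\big)=O\big((\ell/\delta)^5\big).$$

The target is never deleted. Suppose it is exposed. Let $R$ be the set of predicates of its level that a single test deletes with probability less than $\theta\eta^2/4$.

Assume $\theta|R|\ge8/\eta^2$. By Chebyshev's inequality, $|A\cap R|\le\theta|R|/2$ has probability at most $\eta^2/2$. So with probability at least $\eta^2/2$, a test succeeds and deletes more than $\theta|R|/2$ members of $R$. The expected number of deleted members of $R$ is then at least $\theta\eta^2|R|/4$, contrary to the definition of $R$.

Thus $|R|<8/(\theta\eta^2)$. All other predicates of this level are deleted with probability at least $1-\eta$. This proves Claim 1.

Now let $\omega$ consist of one sample $A_t$ of each level $t$, and let $Z_t$ list the paths of $T$ on $A_t$. The price of this record is at most $\theta B=\eta^2$.

For $g$ of level $t$, consider the conditional distribution of $\pi_T(g)$ given $(A_t,Z_t)$. Let $F_g(w)$ be the conditional probability that this path is lexicographically smaller than $w$. Let $w_g$ be the largest path in the support with $F_g(w_g)\le\eta$, and let $\lambda(g)$ be its last bit. Put
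$$y(g)=c(g)\oplus\lambda(g).$$

*Claim 2. The probability that $T$ is correct on $f$, $y(f)=1$, and $f$ is not exposed is at most $2\eta$.*

The first two conditions imply $\pi_T(f)\ne w_f$. The event $\pi_T(f)<w_f$ has probability at most $\eta$. If $\pi_T(f)>w_f$, then $F_f(\pi_T(f))>\eta$. Call this last inequality the event $E$.

A tree that gives $f$ a lexicographically smaller path than $T$ deviates at an anchor. Moreover, $A_{\mathrm{lev}(f)}$ is distributed as the sample of a test. So, given $c$ and $f$, a test succeeds with probability at least $\eta\Pr[E\mid c,f]$. If $f$ is not exposed, it follows that $\Pr[E\mid c,f]<\eta$. This proves Claim 2.

*Claim 3. Two copies $(c,\omega)$ and $(c',\omega')$ can be coupled so that $y(f)=y'(f)$ has probability at most $3\eta$.*

Order $U$ by increasing level. Let $\kappa_g\ge0$ be one minus the entropy of $y(g)$ given the earlier bits of $y$. On the levels up to $t$, the strings $y$ and $c$ differ by a function of $D_t$. Hence the entropy of $y$ on these levels falls short of the maximum by at most $I(c;D_t)$. In other words,
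$$\sum_{\mathrm{lev}(g)\le t}\kappa_g\le I(c;D_t).$$
By (4), $\sum_g\mu(g)\kappa_g\le4\eta^2$.

Following Marton (1986), couple $y$ with a uniformly random string $z$ one bit at a time, using an optimal coupling at each step. By the inequalities of Pinsker and Jensen, $\Pr[y(g)\ne z(g)]\le\sqrt{\kappa_g/2}$. Therefore $\Pr[y(f)\ne z(f)]\le\sqrt2\,\eta$.

The complement of $z$ is uniformly random, too. So we can draw a second copy $(c',\omega',z')$ of the triple $(c,\omega,z)$ such that $z'$ is the complement of $z$. Then $y(f)\ne y'(f)$ except with probability $2\sqrt2\,\eta\le3\eta$. This proves Claim 3.

The learner draws the coupled pair and runs $T_c$ and $T_{c'}$, using $2q$ queries. It applies Claim 1 to each tree and (F1) to the union of the two lists.

By Claims 2 and 3, $f$ is exposed by $c$ or by $c'$ except with probability $2\varepsilon+7\eta$. The event $\mu(f)<\eta/|U|$ and a failure in Claim 1 each add at most $\eta$. The total error is at most $2\varepsilon+9\eta=2\varepsilon+\delta$. ☒

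The trade-off in Theorem 7 is attained for every $\varepsilon$.

**Proposition 8.** *Let $U_n$ consist of the $n$ predicates on $n$ points that take the value 1 exactly once. For $0\le\varepsilon<1/2$ and $0\le\varepsilon'<1$,*
$$C_\varepsilon(U_n)\le\lceil(1/2-\varepsilon)n\rceil\qquad\text{and}\qquad L_{\varepsilon'}(U_n)\ge(1-\varepsilon')n-1.$$

*Proof.* A deterministic machine of cost $q$ is correct on at most $q+1$ members of $U_n$. This gives the second inequality.

For the first, let $q=\lceil(1/2-\varepsilon)n\rceil$, and let the two classes have sizes $n_0$ and $n_1$. If some $n_i\le q$, query all points of that class. Otherwise put $x_i=1-q/n_i$. Choose class $i$ with probability $x_{1-i}/(x_0+x_1)$ and query $q$ distinct random points of it. Output $i$ iff a 1 is found. For every target the error is
$$\frac{x_0x_1}{x_0+x_1}\le\frac{x_0+x_1}{4}\le\frac12-\frac qn\le\varepsilon.\qquad☒$$

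Hence, as $n$ grows and $\delta$ tends to 0, neither the factor 2 in the number of queries nor the factor 2 in the error can be lowered while the other is kept.

## 6. Classification versus Multi-Classification

One might suspect that Theorem 4 is an instance of a general fact about problems with many possible outputs. The natural test case is multi-classification in the sense of Smith, Wiehagen and Zeugmann (1997). There, classes $S_1,\dots,S_k$ may overlap, and the machine has to output the *pattern* $z\in\{0,1\}^k$ that tells which of them contain the target. If every two-class question about the pattern costs $t$ queries, the analogue of Theorem 4 would give the bound $O(t+k)$. This is false.

**Proposition 9.** *For all $k,t\ge1$ there are a finite class $U$ of predicates and sets $S_1,\dots,S_k\subseteq U$ such that*

(1) *every splitting of $U$ that depends only on the pattern can be decided without error by $t$ queries,*

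(2) *every machine that outputs the pattern with probability at least $2/3$ has cost at least $tk$.*

*Proof.* The domain has one block of $t$ points for each function $\varphi\colon\{0,1\}^k\to\{0,1\}$. Let $U$ consist of all $f$ for which there is a $z\in\{0,1\}^k$ such that, for every $\varphi$, the parity of $f$ on the block of $\varphi$ is $\varphi(z)$. This $z$ is unique. Let $S_i$ be the set of all $f$ with $z_i=1$. Reading one block gives (1).

For (2), choose $z$ uniformly, and choose the blocks independently and uniformly subject to their parities. Until its last point is read, a block shows only uniform bits that are independent of $z$. Hence a machine of cost less than $tk$ can be simulated by a randomized procedure that asks at most $k-1$ yes-or-no questions about $z$. Such a procedure finds $z$ with probability at most $1/2$. ☒

If the classes are required to cover $U$, one simply adds $U$ itself as a further class. The difference from Theorem 4 is that a splitting in Definition 2 may separate any two predicates. This is what makes the bits $c(g)$ independent in Lemma 3.

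## 7. Conclusions and Open Problems

For finite classes of predicates and randomized membership queries, we have determined how learning and classification are related. Up to constant factors, the cost of learning is the cost of the hardest two-class problem plus the logarithm of the size of the class. When a fixed power of that logarithm is negligible, the optimal factor is 2, with the error doubled. Several questions remain.

First, our learners are randomized, even if the given classifiers are deterministic. We do not know whether Theorem 4 holds when both sides refer to deterministic machines.

Second, Theorems 4 and 7 optimize different terms. Is there a single bound of the form $(2+o(1))\,C_\varepsilon(U)+O(\log|U|)$ for learning with error slightly above $2\varepsilon$?

Third, the proof of Theorem 4 uses that answers are single bits. For functions with a large range, $\log|U|$ is no longer a lower bound. It would be interesting to find the quantity that replaces it, since this would give a quantitative distinction between predicates and arbitrary functions.

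Finally, our machines manipulate the whole class and are not efficient. It is open for which succinctly described families of languages the passage from classifiers to a learner can be carried out in polynomial time.
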